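# Fixed-Time Recovery and Heavier-than-Gaussian Tails of the Velocity Error in a Guaranteed Performance Navigation Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric stochastic navigation filter of Hashim, Abouheaf and Abido assigns funnels to its attitude and position errors and leaves the velocity error free. This paper studies what the funnels do to that error. The setting is continuous time, with exact feature measurements, white IMU noise, bounded motion, and an attitude funnel that excludes half-turns. At every positive time, all moments of the velocity error are bounded independently of its initial value. Its worst-case size as $t\downarrow0$ is asymptotic to $\sqrt3\,\kappa\,t^{-1}\log(1/t)$, where $\kappa$ is an explicit ratio of gains. The correction responsible for this recovery also amplifies rare bursts of gyro noise. If the noise is nondegenerate and the adaptive gain has any finite cap, the peak error over a time window exceeds $L$ with probability $\exp(-(\kappa/(2\Gamma)+o(1))L\log L)$, for an explicit geometric constant $\Gamma$. Without the cap, a lower bound of the same order holds unless the vehicle remains at the feature centroid.

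## I. Introduction

A vehicle without GPS can recover its attitude and position from known features, but its velocity must be inferred, usually with an inertial measurement unit (IMU). Filters on $\mathbb{SE}_2(3)$ do this with stability guarantees. Examples are the invariant extended Kalman filter [2] and the globally exponentially stable hybrid observers of [3]. The stochastic filter of Hashim, Abouheaf and Abido [1] adds prescribed performance [4], [5]: its gains diverge as the attitude or position error approaches the wall of a funnel.

No funnel is assigned to the velocity error. For it, [1, Theorem 1] states an ultimate bound with a transient that depends on the initial error, under the hypothesis that the transformed errors stay bounded. Yet the velocity correction is more singular at the walls than the position correction. What do the funnels do to the one error that they do not constrain?

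Funnel gains are used for deterministic estimation in [6]. For stochastic systems, funnels have been imposed on the mean [7], and almost sure confinement is studied in [8]–[10]. Convergence times independent of the initial error are known for purpose-built deterministic differentiators [11], [12]. The closest analysis in spirit is Hairer's [13], which finds energy tails for oscillators whose damping acts indirectly. To our knowledge, neither the recovery rate from arbitrarily large errors nor the tail exponent of the unconstrained error has been determined for a funnel filter.

For a scalar diffusion with a superlinear power-law restoring drift, recovery from arbitrarily large errors comes with lighter-than-Gaussian tails [13, Section 2]. The navigation filter behaves differently. Under Assumption 1 below, which contains the setting of the abstract:

1. the funnels hold almost surely for all positive gains, and the velocity error has moment bounds independent of its initial value, with a sharp short-time constant;
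2. under nondegenerate noise, the peak velocity error has a tail at least as heavy as $\exp(-CL\log L)$, unless the vehicle remains at the feature centroid;
3. under nondegenerate noise and any finite cap on the adaptation, the exact tail exponent is found; and
4. removing the gyro noise makes the tail lighter than Gaussian, while switching off one correction term after start-up retains the recovery and gives an almost sure $O(\sqrt{\log t})$ envelope.

Section II collects the tools, and Section III states the model. Section IV constructs the Lyapunov functions. Sections V and VI treat recovery and tails, and Section VII concludes.

## II. Preliminary Material

The Euclidean norm is $|x|$, and $|x|_4=(\sum x_i^4)^{1/4}$. Write $x_+=\max(x,0)$, $\log^+x=(\log x)_+$ and $[x]_\times y=x\times y$. The vector $\Upsilon(A)$ is defined by $[\Upsilon(A)]_\times=(A-A^\top)/2$.

For an Itô process $Y$, $\mathcal LY$ is its drift and $\mathcal VY$ is the rate of its quadratic variation. Positive constants $c,C$ may change from line to line. For a function $D\ge0$ of the state, $o(D)$ denotes a term bounded in modulus by $\epsilon D+C_\epsilon$ for every $\epsilon>0$, uniformly in time and state.

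We use the support theorem [14] in the following form. Consider a Stratonovich equation with bounded Lipschitz drift and $C_b^{1,2}$ diffusion coefficient. Every uniform neighborhood of a path obtained by replacing $d\beta$ with $u\,dt$, $u$ continuous, has positive probability. It is applied after cutting off the coefficients away from the path.

**Lemma 1.** Let $Y$ be an Itô process with deterministic initial value, and let $F\ge0$ be adapted.

1. Suppose $Y\ge y_0>0$, $\mathcal LY\le F-\Theta(Y)$ and $\mathbb EF(t)\le C$, with $\Theta\ge0$ convex and increasing on $[y_0,\infty)$. If $\bar y\ge y_0$ is locally absolutely continuous, $\bar y(0+)>Y(0)$ and $\dot{\bar y}\ge C-\Theta(\bar y)$, then $\mathbb EY\le\bar y$.
2. Suppose $Y\ge0$ and $\mathcal L\exp Y\le(C-cY^{5/4}-F)\exp Y$. For $0<t_0<t_2$ there is $C'$, independent of $Y(0)$, such that
$$\mathbb P\Big\{\max_{[t_0,t_2]}Y+\int_{t_0}^{t_2}F\,dt\ge x\Big\}\le C'\exp(-x/2).$$

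*Proof.* 1) Put $y=\mathbb EY$. Localization, Fatou's lemma and Jensen's inequality give $y(t)\le y(s)+\int_s^t(C-\Theta(y))$ for $s\le t$. Suppose $y(t)>\bar y(t)$, and let $s_*$ be the supremum of the earlier times at which $y\le\bar y$. Letting $s\to s_*$ along such times gives the contradiction $y(t)-\bar y(t)\le\int_{s_*}^t(\Theta(\bar y)-\Theta(y))\le0$.

2\) Apply part 1 to $\exp Y$ on $(0,t_0]$, with $\Theta(y)=\frac c2y\log^{5/4}y$ and $\bar y=\exp(Kt^{-4})$ for large $K$. This bounds $\mathbb E\exp Y(t_0)$. Then apply the maximal inequality to the supermartingale $\exp(Y(t)+\int_{t_0}^t(F-C))$. ∎

## III. Problem Formulation

The attitude, position and velocity obey
$$\dot R=R[\Omega]_\times,\qquad\dot P=V,\qquad\dot V=Ra+\mathtt g.$$
The IMU supplies $\Omega_m=\Omega+Q_\Omega\dot\beta_\Omega$ and $a_m=a+Q_a\dot\beta_a$. Here $Q_\Omega,Q_a$ are constant matrices and $\beta_\Omega,\beta_a$ are independent standard Brownian motions in $\mathbb R^3$. The noise is read in the Stratonovich sense, which keeps the estimate on the group.

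Known features $p_k$, with weights $s_k>0$, are measured as $R^\top(p_k-P)$. Let $p_c$ be their weighted centroid, $M=\sum s_k(p_k-p_c)(p_k-p_c)^\top$, $\overline M=\operatorname{Tr}(M)\mathbf I_3-M$ and $r=P-p_c$.

### A. Estimates and errors

For estimates $\hat R,\hat P,\hat V$, put
$$S=\hat RR^\top,\quad e_0=f(S)=\tfrac14\operatorname{Tr}\{M(\mathbf I_3-S)\},\quad e=Sr-(\hat P-p_c),\quad v=SV-\hat V.$$
In [1] these are $\tilde R^\top$, $\|M\tilde R\|_{\rm I}$, $\tilde R^\top\tilde P_\varepsilon$ and $\tilde R^\top\tilde V$. The derivative of $f$ in the direction $[x]_\times S$ is $\zeta^\top x$, where $\zeta=-\frac12\Upsilon(MS^\top)$. The quantities $e_0,e,\zeta$ are computable from the features.

Throughout, $i$ ranges over $1,2,3$ and $j$ over $0,1,2,3$. The funnel radii, written $\delta\xi$ in [1], are $\rho_j(t)=(\rho_j^0-\rho_j^\infty)\exp(-\ell_jt)+\rho_j^\infty$, with $\rho_j^0\ge\rho_j^\infty>0$ and $\ell_j>0$. For $|e_j|<\rho_j$ set
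$$E_j=\operatorname{artanh}(e_j/\rho_j),\qquad\Delta_j=\partial E_j/\partial e_j=\cosh^2(E_j)/\rho_j .$$
The matrix equation of the filter in [1] reads
$$\begin{aligned}
\dot{\hat R}&=\hat R[\Omega_m]_\times-[w]_\times\hat R,\\
\dot{\hat P}&=\hat V-w\times(\hat P-p_c)+\phi,\\
\dot{\hat V}&=\hat Ra_m+\mathtt g-w\times\hat V+\psi,
\end{aligned}$$
where
$$\begin{aligned}
\phi_i&=k_p\Delta_iE_i+\ell_Pe_i,\qquad\psi_i=(k_b\Delta_i+k_a)\Delta_iE_i,\\
w&=2k_w(\Delta_0E_0+1)\zeta+\frac{\Delta_0}{2}\,\frac{e_0+2}{e_0+1}\hat R\operatorname{diag}(\hat\sigma)\hat R^\top\zeta,\\
\dot{\hat\sigma}_i&=\gamma_\sigma\big[\tfrac12\chi(\hat\sigma_i)(e_0+2)\Delta_0^2\exp(E_0)(\hat R^\top\zeta)_i^2-k_\sigma\hat\sigma_i\big].
\end{aligned}\tag{1}$$
All gains are positive. In the notation of [1], $k_p=k_v/\varepsilon$ and $k_b=k_ak_v/\mu$.

The factor $\chi:\mathbb R\to[0,1]$ is Lipschitz, and **the filter of [1] is the case $\chi\equiv1$**. The filter is *capped* if $\chi=0$ on $[\bar\sigma,\infty)$ for some finite $\bar\sigma\ge0$. A state $(S,e,v,\hat\sigma)$ is *admissible* if $|e_j|<\rho_j$ and $\hat\sigma_i\ge0$, with $\hat\sigma_i\le\bar\sigma$ in the capped case. The bounds on $\hat\sigma$ are preserved by (1).

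**Assumption 1.** The features are measured exactly and are not collinear, so $\overline M$ is positive definite. The motion is deterministic, with $\Omega,a$ continuous and $r,V$ bounded. The initial state is deterministic and admissible, and $\rho_0^0<\lambda_{\min}(\overline M)/2$.

For a rotation $S$ by the angle $\vartheta$ about a unit vector $x$, one has $f(S)=\frac12\sin^2(\vartheta/2)\,x^\top\overline Mx$. Thus the attitude funnel contains no half-turn and is star-shaped about $\mathbf I_3$. Moreover, $|\zeta|\ge c$ near its wall.

### B. Error dynamics

With $G=SRQ_\Omega$ and $B=-[Sr]_\times G$, the chain rule gives
$$\begin{aligned}
dS&=[G\circ d\beta_\Omega-w\,dt]_\times S,\qquad de_0=-\zeta^\top w\,dt+\zeta^\top G\circ d\beta_\Omega,\\
de&=(v-\phi-w\times e)\,dt+B\circ d\beta_\Omega,\\
dv&=((S-\mathbf I_3)\mathtt g-\psi-w\times v)\,dt-[SV]_\times G\circ d\beta_\Omega-SRQ_a\circ d\beta_a .
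\end{aligned}\tag{2}$$
All noise coefficients and Itô corrections in (2) are bounded. Also $V-\hat V-v$ is bounded, so the theorems below hold equally for $V-\hat V$.

## IV. Guaranteed Performance

Define
$$\kappa=\frac{k_p^2}{2k_b},\qquad\Phi_0=k_wE_0^2,\qquad\phi_0=2k_w\Delta_0E_0,\qquad\Phi_i=\tfrac12(k_pE_i^2+\ell_Pe_i^2).$$
The experimental gains of [1] give $\kappa=3/32$. The symbol $\phi$ always means $(\phi_1,\phi_2,\phi_3)$. Put
$$D_P=|v|^2+|\phi|^2,\qquad D=D_P+\phi_0^2 .$$

One has $\partial_{e_j}\Phi_j=\phi_j$ and $\Phi_j\le C\log^2(2+|\phi_j|)$. Both $\partial_t\Phi_j$ and $\partial^2_{e_j}\Phi_j=O(\Delta_j^2(1+|E_j|))$ are $o(\phi_j^2)$. Hence
$$\mathcal L\Phi_i=\phi_i(v-\phi-w\times e)_i+o(\phi_i^2),\qquad\mathcal L\Phi_0=-\phi_0\zeta^\top w+o(\phi_0^2).\tag{3}$$

At a wall, $\log|\phi_i|\sim2|E_i|$, and therefore
$$\psi_i\sim\frac{\phi_i|\phi_i|}{\kappa\log|\phi_i|}.\tag{4}$$
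In particular $|\psi|\le C(1+D_P)/\log(2+D_P)$. For fixed $K$ and $N\to\infty$,
$$\kappa\psi_i\log N=\phi_i|\phi_i|+o(N^2)\quad\text{uniformly on }|\phi_i|\le KN.\tag{5}$$
Indeed, (4) applies when $|\phi_i|\ge N/\log N$, and otherwise both sides are $o(N^2)$.

The first Lyapunov function borrows the weight $\exp(E_0)$ from [1].

**Lemma 2.** For small $c_\sigma>0$, the function $Z=\exp(E_0)+c_\sigma|\hat\sigma|^2$ satisfies $|w|\le CZ^3$. For each $m\ge1$, $\mathcal LZ^m\le C-cZ^m$.

*Proof.* The first bound follows from $\Delta_0\le CZ^2$. Itô's formula gives
$$\mathcal L\exp(E_0)\le\exp(E_0)\Delta_0^2\Big[C-2k_wE_0|\zeta|^2-\tfrac12\sum_i\hat\sigma_i(\hat R^\top\zeta)_i^2\Big].$$
For small $c_\sigma$, the last term absorbs the positive part of $c_\sigma\,d|\hat\sigma|^2/dt$. Also $E_0|\zeta|^2\ge cE_0-C$ and $\mathcal VZ\le CZ\exp(E_0)\Delta_0^2$. Thus
$$\mathcal LZ^m\le mZ^{m-1}\big[\exp(E_0)\Delta_0^2(C-cE_0)-c|\hat\sigma|^2\big]\le mZ^{m-1}(C-cZ).\qquad∎$$

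For $b\ge3$ let
$$\langle v\rangle=(b^2+|v|^2)^{1/2},\qquad\theta=v/\langle v\rangle,\qquad H_b=\kappa\langle v\rangle\log\langle v\rangle .$$
The gradient $\kappa(1+\log\langle v\rangle)\theta$ is orthogonal to $w\times v$. Since $|\theta|\log(1/|\theta|)\le1$, it equals $\kappa\theta\log^+|v|+O(1)$. The Hessian is bounded. So, uniformly in $b$,
$$\mathcal LH_b=J+o(D_P),\qquad J:=-\kappa\log^+|v|\;\theta^\top\psi .\tag{6}$$
By (5), if $N^2\ge D_P$ and $N\to\infty$, then
$$J=-\alpha\sum_i\theta_i\phi_i|\phi_i|+o(N^2),\qquad\alpha=\frac{\log^+|v|}{\log N}\in[0,1].\tag{7}$$

Next let $\Pi=\sum_i\Phi_i-v^\top e$. A cross term of this kind is standard for Langevin dynamics [15]. The rotation terms cancel in $d(v^\top e)$, and $e^\top\psi=o(D_P)$, so
$$\mathcal L\Pi=-|\phi-v|^2-\phi^\top(w\times e)+o(D_P).\tag{8}$$

**Lemma 3.** Let $0<c_0<1/\sqrt3$. There is $A>0$ such that, for every sufficiently large constant $A'$, the function $U=H_3+A\Pi+A'$ satisfies
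$$\mathcal LU\le-\frac{c_0U^2}{\kappa^2\log^2U}-cD_P+C(1+|w|^2),\qquad\mathcal VU\le C(1+D_P).\tag{9}$$

*Proof.* Take $N=\sqrt{D_P}$. The limit points $(\bar v,\bar\phi,\bar\theta,\bar\alpha)$ of $(v/N,\phi/N,\theta,\alpha)$ as $N\to\infty$ form a compact set. On it consider
$$F=-\bar\alpha\sum_i\bar\theta_i\bar\phi_i|\bar\phi_i|+c_0|\bar v|^2 .$$
Where $\bar\phi=\bar v$, we have $\bar v\ne0$, $\bar\alpha=1$ and $\bar\theta=\bar v/|\bar v|$. There $F<0$, because $\sum|\bar v_i|^3\ge|\bar v|^3/\sqrt3$. By compactness, $F-A|\bar\phi-\bar v|^2\le-3c$ on the whole set for suitable $A,c>0$.

Equations (6)–(8) and Young's inequality now give
$$\mathcal LU\le-c_0|v|^2-2cD_P+C(1+|w|^2).$$
Since $U\le\kappa|v|\log^+|v|+C|v|+C\log^2(2+D_P)$, we have $U^2/(\kappa^2\log^2U)\le|v|^2+o(D_P)$. This proves the first inequality. The second follows from the boundedness of the noise coefficients. ∎

## V. Fixed-Time Velocity Recovery

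**Theorem 1.** Let Assumption 1 hold, with arbitrary $Q_\Omega$, $Q_a$ and $\chi$.

1. The filter has a unique solution for all $t\ge0$, and almost surely $|e_j(t)|<\rho_j(t)$ for all $t$ and $j$.
2. Fix the initial data other than $v(0)$. For all $m\ge1$ and $T>0$,
$$\sup_{v(0)\in\mathbb R^3}\ \sup_{t\ge T}\ \mathbb E|v(t)|^m<\infty .$$
3. With the same data fixed, for all $m\ge1$,
$$\lim_{t\downarrow0}\frac{t}{\log(1/t)}\sup_{v(0)\in\mathbb R^3}\big(\mathbb E|v(t)|^m\big)^{1/m}=\sqrt3\,\kappa .$$

*Proof.* The coefficients are locally Lipschitz on admissible states. For large $K$, the function $U+KZ^6$ has drift bounded above. It diverges at the walls and as $|v|+|\hat\sigma|\to\infty$. Stopping at its level sets proves part 1. Lemma 2 then bounds every moment of $w$, uniformly in time and in $v(0)$.

*Upper bounds.* Let $0<c_2<c_1<c_0<1/\sqrt3$. Since $\mathcal VU/U=o(D_P)$, (9) and Young's inequality yield
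$$\mathcal LU^m\le C(1+|w|^{2m})-\frac{mc_1U^{m+1}}{\kappa^2\log^2U}.$$
For large $A'$, the subtracted term is a convex increasing function of $U^m$. Apply Lemma 1 with
$$\bar y(t)=\Big(\frac{\kappa^2\log^2(1/t)}{c_2t}\Big)^m$$
for small $t$, continued as a constant afterwards. This proves part 2.

On $\{|v|\ge1/t\}$ we have $U\ge(1-o(1))\kappa|v|\log(1/t)$ as $t\downarrow0$. So the upper limit in part 3 is at most $\kappa/c_2$. Let $c_2\uparrow1/\sqrt3$.

*Lower bound.* Fix $K\ge1$. Put $N=t^{-1}\log(1/t)$, so that $Nt\sim\log N$, and take $v(0)=KN(1,1,1)^\top$. Let $\tau$ be the smaller of $t$ and the first time at which $|v|=2KN$.

By (9), $\mathbb E\int_0^\tau D_P=O(N\log N)=O(N^2t)$. Since $\Pi(0)-\Pi(\tau)\le CN=o(N^2t)$, (8) gives
$$\mathbb E\int_0^\tau|\phi-v|^2=o(N^2t).$$
Before $\tau$,
$$\big|\kappa\psi_i\log N-v_i|v_i|\big|\le C|\phi-v|^2+CN|\phi-v|+o(N^2).$$
This follows from (5) if $|\phi_i|\le4KN$, and otherwise from (4) and $|\phi_i|\le2|\phi_i-v_i|$.

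The other terms of the $v$ equation, divided by $N$, tend to zero in probability. Hence $y(s)=v(ts)/N$ satisfies
$$y_i(s)=K-\kappa^{-1}\int_0^sy_i|y_i|+o(1)$$
in probability, uniformly for $s\le\tau/t$. By Gronwall's inequality, $y_i(s)-\kappa K/(\kappa+Ks)\to0$ in the same sense. So $\mathbb P\{\tau=t\}\to1$, and the lower limit in part 3 is at least $\sqrt3\kappa K/(\kappa+K)$. Let $K\to\infty$. ∎

## VI. Tails of the Velocity Error

### A. The geometric constant

A burst of gyro noise in the direction $u$, opposed by an attitude correction $\omega\zeta$, pushes the position error in the direction
$$z(u,\omega)=Bu-\omega\,\zeta\times e .$$
The walls resist this push, and by (4) the velocity correction essentially squares each component of the resistance. This motivates the following constant.

**Definition 1.** Let $I$ be a compact time interval. A *configuration* consists of a time $t\in I$, an attitude with $f(S)\le\rho_0(t)$, a corner $e_i=\eta_i\rho_i(t)$ with $\eta_i=\pm1$, a unit vector $u$, and a number $\omega\ge0$ such that
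$$\omega=0,\qquad\text{or}\qquad f(S)=\rho_0(t)\ \text{ and }\ \omega|\zeta|^2=\zeta^\top Gu .$$
Its *value* is $\big(\sum_i(\eta_iz_i(u,\omega))_+^4\big)^{1/2}$. Let $\Gamma_I$ be the largest value, and let $\Gamma_I^\circ=\max|Bu|_4^2$ be the largest value with $\omega=0$.

The maxima exist by compactness. Suppose $Q_\Omega$ is invertible. Then $\Gamma_I^\circ>0$ unless $r\equiv0$ on $I$. Even in that case $\Gamma_I>0$. Indeed, take $\omega>0$ and a corner not parallel to $\zeta$. Then $z\ne0$ is orthogonal to $e$, so some $\eta_iz_i$ is positive.

**Remark 1.** If $Q_\Omega=q\mathbf I_3$, then
$$\frac{q^2}{\sqrt2}\max_I|r|^2\le\Gamma^\circ_I\le\Gamma_I\le q^2\max_I\big(|r|+|(\rho_1,\rho_2,\rho_3)|\big)^2 .$$
The first inequality holds because every plane contains a unit vector with a zero coordinate. For narrow position funnels, the constant thus scales with the squared distance to the feature centroid.

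The upper bound combines storage functions through nonnegative multipliers, as in the S-procedure [16]. The next lemma shows that nothing is lost in doing so. For $\lambda\in[0,\infty)^4$ define
$$\mathcal H(\lambda)=J+\max_{u\in\mathbb R^3}\Big\{\sum_i\lambda_i\phi_i\big(v_i-\phi_i+z_i(u,\phi_0)\big)+\lambda_0\phi_0\big(\zeta^\top Gu-\phi_0|\zeta|^2\big)-\Gamma|u|^2\Big\}.$$

**Lemma 4.** Let $Q_\Omega$ be invertible, $\Gamma>\Gamma_I$ and $\epsilon>0$. There are smooth functions $\lambda_j\ge0$ of $p=(t,S,e,\theta)$ such that $\mathcal H(\lambda(p))\le\epsilon D+C$ for all $t\in I$, all admissible states and all $b\ge3$.

*Proof.* Fix $p$ in the compact set given by $t\in I$, $|e_j|\le\rho_j(t)$ and $|\theta|\le1$. Let
$$\mathcal A=\{i:|e_i|=\rho_i,\ \theta_ie_i<0\}.$$
For $i\in\mathcal A$ put $\eta_i=\operatorname{sign}e_i$ and $\lambda_i=2|\theta_i|$. Put $\lambda_i=0$ for the other $i$. Define
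$$F(u,\omega)=\sum_{i\in\mathcal A}|\theta_i|\,(\eta_iz_i(u,\omega))_+^2-\Gamma|u|^2 .$$
We claim that some $\lambda_0\ge0$ satisfies
$$F(u,\omega)+\lambda_0\omega(\zeta^\top Gu-\omega|\zeta|^2)\le0\quad\text{for all }u,\tag{10}$$
for $\omega=0$ and, if $f(S)=\rho_0$, for all $\omega\ge0$.

The Cauchy–Schwarz inequality gives $\sum|\theta_i|(Bu)_i^2\le\Gamma_I^\circ|u|^2$, which settles $\omega=0$. Since $x_+^2-x^2$ is concave, it also shows that the $C^1$ function $F(\cdot,1)$ is strongly concave.

Let $f(S)=\rho_0$, and consider the hyperplane $\zeta^\top Gu=|\zeta|^2$. The sum in $F$ is convex in $e$. It is therefore at most its value at some corner that agrees with $e$ on $\mathcal A$. By Cauchy–Schwarz and Definition 1, $F(u,1)\le0$ on the hyperplane.

The Lagrange multiplier of this concave maximization gives (10) for $\omega=1$ and all $u$. Taking $u=0$ shows $\lambda_0|\zeta|^2\ge F(0,1)\ge0$. Homogeneity proves the claim.

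Now take any sequence of admissible states, with any values of $b$, whose parameters tend to $p$ and for which $D\to\infty$. Pass to a subsequence on which $(v,\phi,\phi_0)/\sqrt D\to(\bar v,\bar\phi,\omega)$. Then $\omega=0$ unless $f(S)=\rho_0$, and $\bar\phi_i=0$ unless $|e_i|=\rho_i$. Also $\bar\phi_ie_i\ge0$ and $\bar v_i\theta_i\ge0$. Consequently $\lambda_i\bar\phi_i\bar v_i\le0$, and (7) gives
$$\limsup J/D\le\sum_{i\in\mathcal A}|\theta_i|\bar\phi_i^2 .$$
For $i\in\mathcal A$ one has $2\bar\phi_iz_i-\bar\phi_i^2\le(\eta_iz_i)_+^2$. Thus (10) implies $\limsup\mathcal H(\lambda)/D\le0$.

Hence this constant $\lambda$ satisfies $\mathcal H(\lambda)\le\epsilon D+C$ for parameters in a neighborhood of $p$. Choose a finite cover and a smooth partition of unity. Since $\mathcal H$ is convex in $\lambda$, the resulting combination satisfies the inequality everywhere. ∎

### B. The tail law

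**Theorem 2.** Let Assumption 1 hold, let $Q_\Omega,Q_a$ be invertible, and let $I=[t_1,t_2]$ with $0<t_1<t_2$.

1. For every capped filter, uniformly over admissible initial states,
$$\lim_{L\to\infty}\frac{\log\mathbb P\{\max_I|v|\ge L\}}{L\log L}=-\frac{\kappa}{2\Gamma_I}.$$
2. For every $\chi$, including $\chi\equiv1$, and every admissible initial state, the lower limit of the same ratio is at least $-\kappa/(2\Gamma^\circ_I)$, provided $r\not\equiv0$ on $I$.

In both cases $\mathbb E\exp(c\max_I|v|^m)=\infty$ for all $c>0$ and $m>1$. The exponent in part 1 depends on neither the cap nor the accelerometer noise.

*Proof of the upper bound.* With a cap,
$$w=\phi_0\zeta+O(\Delta_0)=\phi_0\zeta+o(\phi_0).\tag{11}$$
So (3) gives $\mathcal L\Phi_0\le C-c\phi_0^2$. For large $A''$, the function $W=U+A''\Phi_0$ satisfies $\mathcal LW\le C-cD$ and $\mathcal VW\le C(1+D)$. Also $D\ge W^{5/4}-C$. Lemma 1, applied to a small multiple of $W$, gives for $0<t_0<t_1$
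$$\mathbb P\Big\{\max_{[t_0,t_2]}W+\int_{t_0}^{t_2}D\,dt\ge x\Big\}\le C\exp(-cx),\tag{12}$$
uniformly in the initial state.

Fix $\Gamma>\Gamma_I$. By compactness, $\Gamma>\Gamma_{[t_0,t_2]}$ for some $t_0\in(0,t_1)$. Let $\mathcal G$ be the complement of the event in (12) for $x=KL\log L$, where $cK>\kappa/(2\Gamma)$. Then choose $\epsilon>0$, take $\lambda$ from Lemma 4 on $[t_0,t_2]$, and set
$$b=L^{3/4},\qquad X=H_b+\sum_j\lambda_j(p)\Phi_j .$$

Each process $\lambda_j(p)$ has bounded noise coefficients and drift $O(1+\sqrt D+|\psi|/b)$. Since $\Phi_j\le C\log^2(2+D)$, differentiating the multipliers contributes to $\mathcal LX$ at most
$$o(D)+C(1+D)\log(2+D)/b.$$
Furthermore $\mathcal VX=|n|^2+o(D)$, where $n=B^\top(\lambda_i\phi_i)_i+\lambda_0\phi_0G^\top\zeta$. Since $|n|^2/(4\Gamma)=\max_u(n^\top u-\Gamma|u|^2)$, equations (3), (6), (11) and Lemma 4 yield
$$\mathcal R:=\mathcal LX+\frac{\mathcal VX}{4\Gamma}\le2\epsilon D+C+\frac{C(1+D)\log(2+D)}{b},$$
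with $C$ independent of $L$.

On $\mathcal G$ we have $\log(2+D)\le C\sqrt W\le C\sqrt{KL\log L}$, which is negligible against $b$. So for large $L$, the integral of $\mathcal R$ over any subinterval of $[t_0,t_2]$ is at most $3\epsilon KL\log L$.

Let $\tau$ be the first time after $t_0$ at which $D\le b^2$. On $\mathcal G$, for large $L$, we have $\tau\le t_1$ and $X(\tau)\le Cb\log b$. The process
$$\exp\Big\{\frac1{2\Gamma}\Big(X(t)-X(\tau)-\int_\tau^t\mathcal R\Big)\Big\},\qquad t\ge\tau,$$
is a positive local martingale starting at one. Since $|v|\ge L$ implies $X\ge\kappa L\log L$, the maximal inequality gives
$$\mathbb P\big(\mathcal G\cap\{\max_I|v|\ge L\}\big)\le\exp\Big(-\frac{\kappa-4\epsilon K}{2\Gamma}L\log L\Big).$$
Add (12). Let $L\to\infty$, then $\epsilon\downarrow0$, and then $\Gamma\downarrow\Gamma_I$.

*Proof of the lower bounds.* Choose a configuration $(t_*,S_*,e_*,u,\omega)$ whose value $\Gamma'>0$ is close to $\Gamma_I$. In part 2, take $\omega=0$ and $\Gamma'$ close to $\Gamma_I^\circ$. Write $\eta,z,\zeta_*$ for the associated quantities. The attitude wall moves continuously with $t$. So, after a small perturbation, we may assume that $t_*<t_2$, and that $f(S_*)<\rho_0(t_*)$ if $\omega=0$.

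Fix $\epsilon\in(0,1)$ and then a small $\delta>0$. Constants in $O(\cdot)$ below do not depend on $\delta$.

*Step 1: reaching the corner.* Choose smooth paths $S(t),e(t)$ inside the funnels that lead from the initial values to a point with
$$|S(t_*)-S_*|+|e(t_*)-e_*|<\delta^2.\tag{13}$$
Replace the noises in (2) by controls. The path $S$ determines $\hat\sigma$, $w$ and the gyro control. The $e$ equation then determines $v$, whose initial value is matched by the choice of $\dot e(0)$. The $v$ equation determines a continuous accelerometer control.

By the support theorem, the state at $t_*$ lies with positive probability in some relatively compact open set $\mathcal O$ of admissible states satisfying (13).

With a cap, this is uniform in the initial state. By (12), the state at $t_1/2$ lies in a fixed compact set with probability at least $1/2$. The argument above applies from each point of that set. The probability of reaching an open set is lower semicontinuous in the starting point. A finite cover therefore gives a common $\mathcal O$ and a common lower bound.

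*Step 2: a short burst.* Start in $\mathcal O$, and define a small $h$ by
$$L=\frac{(1-\epsilon)\Gamma'\delta^2}{\kappa h\log(1/h)}.\tag{14}$$
Then $h\to0$ and $Lh\to0$ as $L\to\infty$. Let $\widetilde{\mathbb P}$ give $\beta_\Omega$ the drift $\delta u/h$ on $[t_*,t_*+h]$. Integrals below are over this interval.

Let $\mathcal E$ be the event that the $\widetilde{\mathbb P}$-Brownian increments and all martingale terms in (2) stay below $h^{1/3}$ in norm on this interval. Their coefficients are bounded, so $\widetilde{\mathbb P}(\mathcal E)\to1$ uniformly on $\mathcal O$. The Cameron–Martin formula gives
$$\mathbb P(\mathcal E)\ge\tfrac12\exp\Big(-\frac{\delta^2}{2h}-\delta h^{-2/3}\Big)=\exp\Big(-\frac{\kappa+o(1)}{2(1-\epsilon)\Gamma'}L\log L\Big).\tag{15}$$
It remains to show that $|v|$ reaches $L$ on $\mathcal E$. Suppose it does not, so that $\int|v|\le Lh\to0$.

*Step 3: the attitude correction.* We claim that, for small $h$,
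$$S=S_*+O(\delta),\qquad\int|w|=O(\delta),\qquad\int w=\delta\omega\zeta_*+O(\delta^2).\tag{16}$$
Work until $S$ leaves a small fixed neighborhood of $S_*$. The second estimate implies the first by (2), and the first excludes such an exit.

If $\omega=0$, the neighborhood is away from the wall. Then $\hat\sigma$ and $w$ are bounded independently of $h$, with or without a cap, and (16) follows.

If $\omega>0$, then $\zeta^\top Gu>0$ on the neighborhood, so the burst increases $e_0$. Moreover, $w$ is bounded independently of $h$ wherever $\rho_0-e_0\ge\delta^2$. The gap $\rho_0-e_0$ therefore remains $O(\delta^2)$, and the $e_0$ equation gives
$$\int\zeta^\top w=\frac\delta h\int\zeta^\top Gu+O(\delta^2).$$
Now $\zeta^\top w\ge\phi_0|\zeta|^2$, and $|w-\phi_0\zeta|\le\delta\phi_0+C_\delta$ by (11). Hence $\int\phi_0$ and $\int|w|$ are $O(\delta)$. Freezing $\zeta$ and $G$ at the configuration gives $\int\phi_0=\delta\omega+O(\delta^2)$, which proves (16).

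*Step 4: the velocity correction.* Apart from $\phi$, the terms of the $e$ equation have increments $O(\delta)$. The term $\eta_i\phi_i$ is bounded above by $C_\delta$ wherever $\eta_ie_i\le\rho_i-\delta$. Thus $e=e_*+O(\delta)$ throughout, and $\phi_i,\psi_i$ have the sign $\eta_i$.

By (13), $\eta_ie_i$ can increase by at most $\delta^2$ before it meets the wall. Integrating its equation and using (16) gives
$$\int|\phi_i|\ge\delta\eta_iz_i-O(\delta^2).$$
The function $\varphi(x)=(x+2)^2/\log(x+2)$ is convex and increasing on $[0,\infty)$. By (4), $\kappa|\psi_i|\ge(1-\delta)\varphi(|\phi_i|)-C_\delta$. Jensen's inequality yields
$$\Big|\int\psi_i\Big|\ge\frac{\delta^2}{\kappa h\log(1/h)}\big((\eta_iz_i)_+^2-O(\delta)\big).$$
By (14), $|\int\psi|\ge(1-O(\delta))L/(1-\epsilon)$. The $v$ equation now gives
$$|v(t_*+h)|\ge\Big|\int\psi\Big|-L\int|w|-C_\delta>L$$
for small $\delta$ and large $L$, a contradiction.

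Multiply (15) by the probability from Step 1, which does not depend on $L$. Finally let $\epsilon\downarrow0$, and let $\Gamma'$ approach $\Gamma_I$ or $\Gamma^\circ_I$. ∎

**Corollary 1.** In Theorem 2, part 1, suppose that the radii $\rho_j$ are constant and the motion is $T_0$-periodic, as in hovering. With $\Gamma=\Gamma_{[0,T_0]}$, almost surely
$$\max_{t\le T}|v(t)|\sim\frac{2\Gamma}{\kappa}\,\frac{\log T}{\log\log T}\qquad(T\to\infty).$$

*Proof.* Let $L_n=x\log n/\log\log n$ with $x>0$. Given the past up to $(k-1)T_0$, the probability of reaching $L_n$ during $[kT_0,(k+1)T_0]$ is $n^{-x\kappa/(2\Gamma)+o(1)}$, uniformly in that past.

For $x>2\Gamma/\kappa$ and $k=n$, these probabilities are summable. For $x<2\Gamma/\kappa$, use every second window. The probability of staying below $L_n$ until $nT_0$ is then at most $\exp(-n^c)$ for large $n$. The Borel–Cantelli lemma gives both bounds. ∎

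### C. The role of gyro noise and of the squared gain

**Theorem 3.** Let Assumption 1 hold, with arbitrary $\chi$ and $Q_a$.

1. If $Q_\Omega=0$ and $I\subset(0,\infty)$ is a compact interval, then for $L\ge2$, uniformly in $v(0)$,
$$\mathbb P\{\max_I|v|\ge L\}\le C\exp(-cL^3/\log L).$$
2. Let $Q_\Omega$ be arbitrary, and set $k_b=0$ from some time $T_1>0$ onward. Then Theorem 1 remains true, with $\kappa$ computed from the initial gains, and $|v(t)|=O(\sqrt{\log t})$ almost surely as $t\to\infty$.

*Proof.* 1) Here $w$ is deterministic and bounded, and $e$ has no martingale part. Thus $\mathcal VU\le C\log^2U$. For $Y=\nu U^3/\log^4U$ with $A'$ large, (9) gives
$$\mathcal L\exp Y\le\big(C+(C\nu^2-c\nu)U^4/\log^6U\big)\exp Y .$$
Lemma 1 applies for small $\nu>0$. For large $L$, $|v|\ge L$ implies $Y\ge cL^3/\log L$.

2\) After $T_1$ we have $\psi=k(\phi-\ell_Pe)$ with $k=k_a/k_p$. The position barriers cancel in $y=v-ke$:
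$$dy=(-ky-w\times y+O(1))\,dt+O(1)\,d\beta,\qquad\beta=(\beta_\Omega,\beta_a).$$
Hence $\mathcal L|y|^{2m}\le C-c|y|^{2m}$ for $m\ge1$. By (3), $\mathcal L\sum_i\Phi_i\le C(1+|y|^2+|w|^2)$. With Lemma 2, these inequalities give global existence and carry the moment bounds past $T_1$.

For small $\nu>0$, also $\mathcal L\exp(\nu|y|^2)\le C-c\exp(\nu|y|^2)$. Conditionally on the state at $T_1$, the maximal inequality gives
$$\mathbb P\Big\{\max_{[n,n+1]}\nu|y|^2\ge2\log n\Big\}=O(n^{-2}).$$
The Borel–Cantelli lemma finishes the proof. ∎

## VII. Conclusion

Under Assumption 1, the term $k_b\Delta_i^2E_i$ in the filter of [1] has two effects. It brings arbitrarily large velocity errors to a bounded size in any fixed time. It also converts short gyro bursts into velocity errors, which under the hypotheses of Theorem 2 makes their tail heavier than Gaussian. Using the term only at start-up retains the recovery and gives an almost sure $O(\sqrt{\log t})$ envelope.

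For uncapped adaptation, this paper proves finite moments and a lower tail bound, but not the exact tail, because (11) is unavailable there. That tail remains open. Feature noise, attitude funnels containing half-turns, and the sampled algorithm are not covered.
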